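# Unique Characterisability and Learnability of Temporal Queries: Arbitrary Ontologies and Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Ryzhikov, Wolter and Zakharyaschev lifted unique characterisations and learning algorithms from atemporal ontology-mediated queries to temporal path queries, under several assumptions on the ontology. We remove all hypotheses from their characterisability theorem for the next and eventually operators. We also go beyond path queries: under $\mathcal{ALCHI}$ ontologies, we determine exactly which branching queries are uniquely characterisable, with exponential upper and lower size bounds. Finally, we reduce temporal to atemporal learning in a black-box way. This shows that safe queries are polynomial time learnable under $\textit{DL-Lite}_{\mathcal H}$ ontologies, which was left open.

## 1 Introduction

A user who cannot write a query can often still say which data should match it. A finite set of such positive and negative examples *uniquely characterises* a query within a class if, up to equivalence, no other query in the class fits it. Small characterisations can explain a query, and they must exist if the query is to be learned efficiently by asking membership queries (Angluin 1987; ten Cate and Dalmau 2022).

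Jung et al. (2024) studied these notions for *path queries*
$$q=r_0\land o_1(r_1\land o_2(r_2\land\dots\land o_n r_n)),$$
where the $r_i$ come from a class $\mathcal Q$ of atemporal *domain queries* mediated by an ontology $\mathcal O$, and each $o_i$ is $\bigcirc$ (next), $\Diamond$ (later) or $\Diamond_r$ (now or later). Their main transfer theorem (Theorem 9) assumes that $\mathcal O$ admits *containment reduction* and that the whole of $\mathcal Q$ is uniquely characterisable. It concludes that a path query is uniquely characterisable among path queries iff it is *safe*. We strengthen this theorem and its learning counterpart in three ways.

**Path queries.** Both hypotheses can be dropped. For any first-order ontology, a path query in normal form is uniquely characterisable iff it is safe and the domain queries occurring in it are uniquely characterisable. The overhead in size is polynomial. If examples may contain one Kleene star, safety is not needed either.

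**Branching queries.** We next allow all queries built with $\land,\bigcirc,\Diamond,\Diamond_r$, both as targets and as competitors. Given containment reduction and split-partners, as in $\mathcal{ALCHI}$, such a query is uniquely characterisable iff it is *strongly safe*. Examples of polynomial length then suffice, but exponentially many may be needed even with two branches.

**Learning.** The learning theorem of Jung et al. (Theorem 15) concerns tree-shaped domain queries and $\mathcal{ELHI}$ or $\mathcal{ELIF}$ ontologies with polysize frontiers. Our algorithm uses an arbitrary learner for domain queries as a subroutine and never evaluates a query itself. It answers their question on polynomial time learnability under $\textit{DL-Lite}_{\mathcal H}$.

Proofs not given in the main text are in the appendix.

## 2 Related Work

The ontology-free theory is due to Fortin et al. (2022). We take from them and from Jung et al. (2024) the block normal form, padding by empty time points, the pumping argument for lone conjuncts, and the local modifications of examples used in Appendix A. Fortin et al. also proved that propositional branching queries without $\Diamond_r$ have finite, but not always polysize, characterisations. Our lower bound adapts their counting argument. Decomposing branching queries into path-like conjuncts follows Fortin et al. (2023).

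Ten Cate et al. (2026) classify the sets of propositional LTL operators for which *all* formulas have finite characterisations. No set containing $\land$ and $\Diamond_r$ qualifies, and our Theorem 2 identifies the individual conjunctive queries that do. Following Sestic (2023), they also use transfinite and schematic examples, obtaining doubly exponential characterisations for a monotone fragment without $\bigcirc$. Our starred examples are a variant of that idea. Ryzhikov, Wolter, and Zakharyaschev (2026) study the propositional $\bigcirc\Diamond$-path queries that fit a given example set.

## 3 Ontologies, Data and Queries

An *ontology* $\mathcal O$ is a finite set of first-order sentences, possibly with equality. A *data instance* $\mathcal A$ is a finite set of ground atoms, read under the unique name assumption. The class $\mathcal Q$ consists of conjunctive queries with one answer variable. It is closed under $\land$ and contains $\top$ and $\bot$. Examples are the tree-shaped queries given by $\mathcal{ELI}$-concepts (ELIQs) and by $\mathcal{EL}$-concepts (ELQs). All notions below are relative to $\mathcal O$ and $\mathcal Q$.

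Fix an individual $a$. A *letter* is a pointed instance $x=(\mathcal A,a)$ that is satisfiable with $\mathcal O$. We write $x\models r$ if $r(a)$ holds in all models of $\mathcal O$ and $\mathcal A$. The query $r$ is *satisfiable* if it holds in some letter. We write $r\models s$, and call $s$ a *consequence* of $r$, if every letter satisfying $r$ satisfies $s$. The consequence is *strict* if $s\not\models r$. The letter $\emptyset=\{\top(a)\}$ satisfies only the *trivial* queries, those equivalent to $\top$.

A query is *meet-reducible* if it is equivalent to the conjunction of two of its strict consequences. So a nontrivial $r$ is meet-irreducible iff its strict consequences are closed under finite conjunctions.

Temporal data are *words* $w=w[0]\dots w[m-1]$ of letters, with $|w|=m$ and $w[t]=\emptyset$ for $t\ge m$. A domain query holds at time $t$ if $w[t]$ satisfies it. The operators $\bigcirc$, $\Diamond$ and $\Diamond_r$ refer to $t+1$, some $t'>t$ and some $t'\ge t$, respectively. We write $w\models q$ if $q$ holds at time $0$. A sequence containing an instance that is unsatisfiable with $\mathcal O$ satisfies every query. (Jung et al. pad the instances in a word so that they have the same individuals, whereas we evaluate each as it stands. This makes no difference for the description logics in their paper or ours.)

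Let $\textit{LTL}(\mathcal Q)$ be the class of queries built from $\mathcal Q$ with $\land,\bigcirc,\Diamond,\Diamond_r$. Let $\textit{LTL}_p(\mathcal Q)$ be its subclass of path queries, and $\textit{LTL}_p^{\bigcirc\Diamond}(\mathcal Q)$ the path queries without $\Diamond_r$. A query *fits* an example set $(P,N)$ if it holds in all members of $P$ and in none of $N$. The next observation will replace containment reduction.

**Lemma 1.** *Let $(P,N)$ uniquely characterise $r$ within $\mathcal Q$, and let $s\in\mathcal Q$.*

*(a) If $r\not\models s$, then some letter in $P$ does not satisfy $s$. In particular, $P$ contains a letter if $r$ is satisfiable.*

*(b) If $s$ is a strict consequence of $r$, then some letter in $N$ satisfies $s$.*

*Proof.* Otherwise $r\land s$ in (a), or $s$ in (b), would fit $(P,N)$. ∎

## 4 Unique Characterisations in $\textit{LTL}_p(\mathcal Q)$

A *block* is a nonempty sequence of domain queries, called its *labels*. It is *primitive* if it has one label. We write a path query as
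$$q=\beta_0\langle g_1\rangle\beta_1\dots\langle g_n\rangle\beta_n$$
with blocks $\beta_i$ and *gaps* $g_i\ge0$. Here $\bigcirc$ connects the labels within a block, gap $0$ is $\Diamond_r$, and gap $g>0$ is $\Diamond^g$. Thus $w\models q$ iff there is an *embedding*: positions $t_0=0,t_1,\dots,t_n$ with $w[t_i+k]\models\beta_i[k]$ for $k<|\beta_i|$ and $t_i\ge t_{i-1}+|\beta_{i-1}|-1+g_i$.

The *junction* $J_i$ is the conjunction of the last label of $\beta_{i-1}$ and the first label of $\beta_i$. The query is in *normal form* if:

- **(N1)** the end labels of $\beta_1,\dots,\beta_n$ are nontrivial, and so is the last label of $\beta_0$ if $|\beta_0|>1$;
- **(N2)** if $g_i=0$ and $\beta_i$ is primitive, the last label of $\beta_{i-1}$ does not entail $\beta_i$;
- **(N3)** if $g_i=0$, $i\ge2$ and $\beta_{i-1}$ is primitive, the first label of $\beta_i$ does not entail $\beta_{i-1}$;
- **(N4)** if $g_i=0$, then $J_i$ is satisfiable.

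Under any ontology, every path query has an equivalent normal form of no greater size and temporal depth (Jung et al. 2024, Lemma 4). For queries without $\Diamond_r$, all its gaps are positive. A *lone conjunct* is a primitive block $\beta_i$ with $i\ge1$ whose label is meet-reducible. A query is *safe* if it has a normal form without lone conjuncts.

A *starred example* is an expression $uz^*v$ with words $u,z,v$. It is positive for $q$ if some $uz^kv$ satisfies $q$, and negative otherwise.

**Theorem 1.** *Let $\mathcal O$ and $\mathcal Q$ be arbitrary, and let $q\in\textit{LTL}_p(\mathcal Q)$ be satisfiable and in normal form.*

*(i) $q$ is uniquely characterisable within $\textit{LTL}_p(\mathcal Q)$ iff it has no lone conjunct and each of its labels is uniquely characterisable within $\mathcal Q$.*

*(ii) The condition on labels alone is necessary and sufficient in each of the following settings:*

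- *within the path queries of temporal depth at most $d$, if $q$ is one of them;*
- *within $\textit{LTL}_p^{\bigcirc\Diamond}(\mathcal Q)$, if $q$ belongs to it;*
- *within $\textit{LTL}_p(\mathcal Q)$, if starred examples are allowed.*

*(iii) Let $S$ be least such that every label has a characterisation of size at most $S$, and every satisfiable $J_i$ with $g_i\le1$ holds in a letter of size at most $S$. The characterisations in (i) and (ii) can be chosen of size polynomial in $|q|$ and $S$ (and $d$). In (i), every characterisation has size at least $S-O(1)$.*

Junctions belong to $\mathcal Q$, so by Lemma 1(a), $S$ is polynomial whenever $\mathcal Q$ has polysize characterisations. Theorem 9 of Jung et al. is therefore a special case.

Their proof modifies one canonical example of $q$, which need not exist here. We instead construct, for each block, a context in which the whole query behaves like that block. A procedure asks questions in these contexts and reconstructs the query from the answers. It never returns a wrong query, so the questions asked in any finished run form a unique characterisation.

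**Example 1.** The ontology $\{{\ge}3\,R\sqsubseteq\bot\}$ does not admit containment reduction (Jung et al. 2024, Lemma 1). Yet every satisfiable ELQ $r$ is uniquely characterisable among ELQs. Indeed, a long enough directed path carrying all symbols of $r$ is a positive example. Up to equivalence, it satisfies only finitely many ELQs, and each one inequivalent to $r$ is excluded by one more example. By Theorem 1, all satisfiable safe path queries over ELQs are uniquely characterisable under this ontology.

## 5 Unique Characterisations in $\textit{LTL}(\mathcal Q)$

In this section we make the assumptions that Jung et al. use for until-queries:

- **(CR)** Every satisfiable $r\in\mathcal Q$ has a letter $\hat r$ satisfying exactly the consequences of $r$. This follows from containment reduction. For trivial $r$, we take $\hat r=\emptyset$.
- **(SP)** Every finite $\Theta\subseteq\mathcal Q$ has a *split-partner* $\mathcal S(\Theta)$. This is a finite set of pointed instances such that $s\in\mathcal Q$ holds in one of them iff $s$ entails no member of $\Theta$.

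A *pattern* is a query $r_0\land\bigcirc r_1\land\dots\land\bigcirc^kr_k$ with labels $r_j\in\mathcal Q$. A *thread* $\alpha_1\le\dots\le\alpha_m$ is the query $\Diamond_r(\alpha_1\land\Diamond_r(\alpha_2\land\dots\land\Diamond_r\alpha_m))$, where the $\alpha_j$ are nontrivial patterns.

We have $\Diamond\varphi\equiv\bigcirc\Diamond_r\varphi$, and $\bigcirc$ commutes with $\land$ and $\Diamond_r$. Taking the earlier of two witnesses also gives
$$\Diamond_r(\alpha\land\Diamond_r\varphi\land\Diamond_r\psi)\equiv\Diamond_r(\alpha\land\Diamond_r\varphi)\land\Diamond_r(\alpha\land\Diamond_r\psi),$$
and likewise for more conjuncts. So, with polynomial growth, every query is the conjunction of a *root pattern* $\alpha_0$ and some threads. We assume this form.

Let $\gamma$ be a block with satisfiable labels and nontrivial end labels. It *occurs* in $w$ if its labels hold at consecutive positions of $w$. We say that $q$ *isolates* $\gamma$ if there are words $u,v$ such that, for all words $w$,
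$$uwv\models q\quad\text{iff}\quad\gamma\text{ occurs in }w.$$
We call $q$ *strongly safe* if every block it isolates is a single meet-irreducible label. A pattern is *simple* if it has exactly one nontrivial label and this label is meet-irreducible.

**Theorem 2.** *Assume (CR) and (SP), and let $q\in\textit{LTL}(\mathcal Q)$ be satisfiable.*

*(i) $q$ is uniquely characterisable within $\textit{LTL}(\mathcal Q)$ iff it is strongly safe.*

*(ii) In that case, words of length polynomial in $|q|$ suffice. The characterisation has at most exponential size if the letters $\hat r$ and the split-partners do.*

*(iii) If all patterns in the threads of $q$ are simple, then $q$ is strongly safe. The converse holds up to equivalence if every satisfiable domain query is a finite conjunction of meet-irreducible ones.*

*(iv) Strong safety is decidable if containment and meet-reducibility in $\mathcal Q$ are.*

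**Example 2.** Let $\mathcal O$ be empty. The query $\Diamond(A\land\Diamond_rB\land\Diamond C)\land\Diamond_r(C\land\Diamond A)$ is strongly safe by (iii). The path query $\Diamond(A\land\bigcirc B)$ is safe, but it isolates the block $A,B$. So it is uniquely characterisable among path queries and not among branching ones.

The difficult step is to separate $q$ from a strictly weaker $q'$ of unbounded depth by a short word. We cut a separating word into short segments, and then insert further segments until $q$ is on the verge of becoming true. By strong safety, $q$ then waits for one meet-irreducible label throughout each long stretch. That stretch can be replaced by a single letter.

Unlike for path queries, polynomial size is out of reach.

**Theorem 3.** *Under the empty ontology, there are strongly safe queries $q_n$ of size $O(n)$, with two threads and three atoms, such that every unique characterisation of $q_n$ within $\textit{LTL}(\mathrm{ELIQ})$ has at least $2^{n+1}$ positive examples.*

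Let $\mathrm{ELIQ}^\sigma$ be the class of ELIQs in a finite signature $\sigma$. Every $\mathcal{ALCHI}$ ontology in $\sigma$ satisfies (CR) for this class, with $\hat r$ being $r$ read as an instance. It also has split-partners computable in exponential time (Jung et al. 2024, Lemma 1 and Theorem 3). Theorem 2 therefore gives:

**Theorem 4.** *Under an $\mathcal{ALCHI}$ ontology in $\sigma$, a satisfiable query in $\textit{LTL}(\mathrm{ELIQ}^\sigma)$ is uniquely characterisable within this class iff it is strongly safe. It then has a characterisation of exponential size.*

## 6 Exact Learnability

As in Jung et al. (2024), a learner is given $\mathcal O$ and an initial positive example satisfiable with $\mathcal O$. It asks membership queries and must return a query equivalent to the target. Learners are deterministic, and time is measured in the sizes of $\mathcal O$, the target and the initial example. For an ontology language $\mathcal L$, consider these conditions:

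- **(L1)** $\mathcal Q$ is polynomial time learnable under $\mathcal L$ ontologies.
- **(L2)** Given $\mathcal O$ and $r\in\mathcal Q$, one can compute in polynomial time an instance that, if $r$ is satisfiable, is a letter satisfying $r$.
- **(L3)** Given $\mathcal O$, a nontrivial satisfiable $r\in\mathcal Q$ *and a membership oracle for $r$*, one can decide in polynomial time whether $r$ is meet-reducible.

**Theorem 5.** *For any $\mathcal L$ and $\mathcal Q$, the following are polynomial time learnable under $\mathcal L$ ontologies:*

*(i) $\textit{LTL}_p^{\bigcirc\Diamond}(\mathcal Q)$, given (L1);*

*(ii) $\textit{LTL}_p(\mathcal Q)$, given (L1) and (L2), if the learner receives a unary bound on the temporal depth or may ask about starred examples;*

*(iii) the safe queries in $\textit{LTL}_p(\mathcal Q)$, given (L1)–(L3).*

The obstacle for $\textit{DL-Lite}_{\mathcal H}$ in Jung et al. was that ELIQ containment, which they use to test meet-reducibility, is NP-hard. Condition (L3) lets the teacher do this work.

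**Theorem 6.** *The safe queries in $\textit{LTL}_p(\mathrm{ELIQ})$ are polynomial time learnable under $\textit{DL-Lite}_{\mathcal H}$ ontologies.*

*Proof.* We use two results of Funk, Jung, and Lutz (2022) on $\textit{DL-Lite}_{\mathcal H}$. Their Theorem 6 is (L1), with the initial example as seed. Their Theorem 1 computes in polynomial time a *frontier* of any satisfiable $\mathcal O$-minimal ELIQ $r$. A frontier is a set $F$ of strict consequences of $r$ such that every strict consequence follows from a member of $F$. Being $\mathcal O$-minimal means that no variable can be deleted while preserving equivalence.

For (L2), read $r$ as an instance. For (L3), note that one membership query on $\hat s$ decides whether $s\models r$. Use this to delete subtrees of $r$ as long as equivalence is preserved. The result is $\mathcal O$-minimal, since parts of a letter disconnected from $a$ do not affect ELIQ answers. Compute a frontier $F$ of it. Then $r$ is meet-reducible iff $\bigwedge F\models r$, which takes one more membership query. Now apply Theorem 5(iii). ∎

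## 7 Outlook

1. Theorem 2 relies on split-partners, so it does not cover $\textit{DL-Lite}^-_{\mathcal F}$. They are used only to make the set of letters finite. Can they be avoided for that language?
2. Which strongly safe queries have polysize characterisations?
3. We have not treated the until operator. Padding by empty time points, on which our contexts depend, does not preserve until-queries.

## A Proofs for Sections 4 and 6

### A.1 Contexts

Fix a path query $q$ in normal form and a nonempty word $D\models q$. Put $b=|D|$ and $\#=\emptyset^b$.

Let $q[i..j]$ be the *factor* of $q$ from $\beta_i$ to $\beta_j$. For $i\ge1$, it *occurs* in a word if it can be embedded with an arbitrary starting position. For $j<i$, it is empty and occurs in every word. The *span* of a nonempty factor is
$$1+\sum_{k=i}^j(|\beta_k|-1)+\sum_{k=i+1}^jg_k.$$
By (N1), a word in which the factor occurs is at least this long. For $i=0$, so is a nonempty word satisfying it. In particular, all block lengths and gaps are at most $b$.

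For a nonempty word $u\models\beta_0$, let $\lambda(u)$ be the largest $i$ with $u\models q[0..i]$. For any word $v$, let $\rho(v)$ be the least $j\in[1,n+1]$ such that $q[j..n]$ occurs in $v$.

**Lemma 2.** *Let $u,v,w$ be words with $u$ nonempty. If $u\not\models\beta_0$, then $u\#v\not\models q$. Otherwise:*

*(a) $u\#v\models q$ iff $\rho(v)\le\lambda(u)+1$;*

*(b) $u\#w\#v\models q$ iff $q[\lambda(u)+1..\rho(v)-1]$ occurs in $w$, and every embedding puts this factor inside $w$;*

*(c) for $j\le n$, $\lambda(u\#w)\ge j$ iff $q[\lambda(u)+1..j]$ occurs in $w$;*

*(d) for $i\ge1$, $\rho(w\#v)\le i$ iff $q[i..\rho(v)-1]$ occurs in $w$.*

*Proof.* By (N1) and the bound on block lengths, no embedded block meets a separator $\#$. Every gap constraint across a separator is satisfied. So an embedding amounts to dividing the blocks into consecutive, possibly empty, factors and embedding these into the respective parts. The claims now follow from the definitions of $\lambda$ and $\rho$. ∎

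A word *matches* a block if it has the same length and satisfies it letter by letter.

**Lemma 3.** *(a) Let $w$ match $\beta_i$. Put $u'=w$ if $i=0$, and otherwise $u'=u\#w$ with $\lambda(u)=i-1$. Then $\lambda(u')\ge i$. Equality holds unless $g_{i+1}=0$, $\beta_{i+1}$ is primitive, and the last letter of $w$ satisfies $\beta_{i+1}$.*

*(b) For $0\le i\le n$, there are words $u^*_i$ and $v^*_{i+1}$ of length $O((n+1)b)$ with $\lambda(u_i^*)=i$ and $\rho(v^*_{i+1})=i+1$. If each label $r$ has a characterisation $(P_r,N_r)$, their letters other than $\emptyset$ can be taken from the sets $P_r$.*

*Proof.* (a) By Lemma 2(c), or directly for $i=0$, we have $\lambda(u')\ge i$, and $\lambda(u')>i$ requires $q[i..i+1]$ to embed into $w$. Comparing its span with $|w|$ gives the stated exception.

(b) By (N2), the last letter of $w$ can be chosen to avoid the exception. By Lemma 1(a), it can be chosen from the relevant $P_r$. Induction gives the $u_i^*$. The $v_i^*$ are built symmetrically from right to left, using (N3) and Lemma 2(d) and starting with the empty word. ∎

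### A.2 The reconstruction procedure

The procedure knows $D$ and asks membership queries about $q$. It has four modes: *plain*, *bounded* ($q$ has depth at most $d$), *strict* (all gaps are positive) and *starred*. It uses three subroutines.

- $\mathsf{Id}$ receives a test on instances and a letter passing it. It returns $(c,P,N)$, where $(P,N)$ uniquely characterises $c\in\mathcal Q$ and the test has answered yes on all of $P$ and no on all of $N$. So, if the test is satisfaction of a query in $\mathcal Q$, that query is equivalent to $c$.
- $\mathsf{Red}(c)$ says whether $c$ is meet-reducible.
- $\mathsf{Wit}(c)$ returns an instance that, if $c$ is satisfiable, is a letter satisfying $c$.

A *run* is any execution in which the subroutines meet these specifications. We justify each step as we describe it. Write $w[k{:=}x]$ for $w$ with position $k$ replaced by $x$.

**Round 0.** As $\rho(D)=1$, a nonempty word $u$ satisfies $\beta_0$ iff $u\#D\models q$. Find the shortest nonempty prefix $w_0$ of $D$ with this property. By (N1), it matches $\beta_0$.

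For each $k$, identify $\beta_0[k]$ by calling $\mathsf{Id}$ with the letter $w_0[k]$ and the test "$w_0[k{:=}x]\#D\models q$". Let $U_0$ consist of the results of replacing the last letter of $w_0$ by the members of the set $P$ returned for that position.

**Invariant before round $i\ge1$.** Every member of $U_{i-1}$ either contains an unsatisfiable instance or is a word with $\lambda\ge i-1$. At least one member is a word with $\lambda=i-1$.

For $i=1$, this follows from Lemma 3(a), (N2) and Lemma 1(a). By Lemma 2(a), the invariant lets us test whether $\rho(z)\le i$: this holds iff $u\#z\models q$ for all $u\in U_{i-1}$.

**Round $i\ge1$.** If the empty word passes this test, then $i=n+1$ and we go to the final phase. Otherwise take a *starting word* $v$ for which the test confirms $\rho(v)>i$, such as the empty word.

Let $p=q[i..\rho(v)-1]$, a nonempty factor. Call $z$ *good* if $\rho(z\#v)\le i$. By Lemma 2(d), a word is good iff $p$ occurs in it. Sequences containing an unsatisfiable instance are also reported as good.

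A *split* is a sequence of words $z_1,\dots,z_k$, none of them good, such that $z_1\#\cdots\#z_k$ is good. Given a split, find the largest $j$ such that $z_j\#\cdots\#z_k$ is good, and put $v'=z_{j+1}\#\cdots\#z_k\#v$. Then $i<\rho(v')\le\rho(v)$. The second inequality is strict, because $z_j$ is good for $v'$ but not for $v$.

Whenever one of the following steps finds a split, we replace $v$ by $v'$ and return to Step 1. This shortens $p$, so it happens fewer than $n$ times in a round.

*Step 1.* Find a shortest good infix $w$ of $D$, which exists as $D$ is good. Let $m=|w|\ge1$. Test whether cutting $w$ into two nonempty parts gives a split.

Suppose it never does, and take an occurrence of $p$ in $w$. By minimality, it extends from the first position to the last. Any two consecutive blocks share a position, since otherwise cutting between them would give a split. So all gaps of $p$ are $0$ and its span is $m$.

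Consequently, shorter words are not good, and $p$ has only one possible placement in a word of length $m$. Let $c_k$ be the conjunction of the labels placed at position $k$. A word $z$ of length $m$ is good iff $z[k]\models c_k$ for all $k$.

*Step 2.* For each $k<m$, call $\mathsf{Id}$ with the letter $w[k]$ and the test "$w[k{:=}x]$ is good". This gives $c_k$ up to equivalence, with a characterisation $(P_k,N_k)$.

*Step 3, for $m\ge2$.* Test whether any of the following pairs is a split:

1. $w[0..k],\ w[k..m-1]$, for $0<k<m-1$;
2. $w[m-1{:=}y],\ w[m-1]$, for $y\in N_{m-1}$;
3. $w[0],\ w[0{:=}y]$, for $y\in N_0$.

None of the listed words is good. We claim that one of the pairs is a split if $p$ has at least two blocks. If two consecutive blocks share an interior position, a pair of the first kind works. Otherwise one block $\gamma$ covers all of $w$, and the others are primitive and placed at its ends.

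If a block follows $\gamma$, then by (N2) the last label of $\gamma$ is a strict consequence of $c_{m-1}$. By Lemma 1(b), it holds in some $y\in N_{m-1}$. The blocks up to $\gamma$ then occur in $w[m-1{:=}y]$ and the remaining ones in $w[m-1]$, giving a split of the second kind. If a block precedes $\gamma$, (N3) gives a split of the third kind in the same way.

*Step 4, for $m=1$.* Now $p$ consists of $h\ge1$ primitive blocks. Let $Z_e$ be the sequence listing the letters of $N_0$, repeated $e$ times. If $h=1$, no $Z_e$ is a split.

If $h\ge2$, then by (N2) and (N3) every label of $p$ is a strict consequence of $c_0$. So $c_0$ is meet-reducible, and $Z_h$ is a split by Lemma 1(b). We proceed according to the mode.

- *Plain:* if $\mathsf{Red}$ says that $c_0$ is reducible, try $Z_1,Z_2,\dots$ until a split is found.
- *Bounded:* try $Z_1,\dots,Z_d$. This suffices because $h\le n\le d$.
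- *Strict:* do nothing, since $h=1$.
- *Starred:* for $N_0=\{y_1,\dots,y_k\}$, ask about $u\#(y_1\#\cdots\#y_k\#)^*v$ for all $u\in U_{i-1}$. All answers are positive iff some $Z_e$ is a split. In that case, search for one as in plain mode.

*End of the round.* If the steps finish without a split, then $p=\beta_i$ and its labels have been identified. Put $w_i=w$ and $v_{i+1}=v$, so that $\rho(v_{i+1})=i+1$.

Choose $u_{i-1}\in U_{i-1}$ with $u_{i-1}\#v_{i+1}\not\models q$. By the invariant and Lemma 2(a), it exists and is a word with $\lambda(u_{i-1})=i-1$. Set
$$U_i=\{u_{i-1}\#w_i[m-1{:=}x]\mid x\in P_{m-1}\}.$$
Lemma 3(a), (N2) and Lemma 1(a) give the invariant for the next round.

**Final phase.** For $1\le i\le n$, put $C_i(z)=u_{i-2}\#z\#v_{i+1}$, omitting $u_{i-2}\#$ if $i=1$. By Lemma 2, $C_i(z)\models q$ iff $q[i-1..i]$ embeds into $z$. Comparing lengths with the span shows that, for $g\ge1$,
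$$C_i(w_{i-1}\emptyset^{g-1}w_i)\models q\quad\text{iff}\quad g\ge g_i.$$
Trying $g=1,\dots,b$ determines $\max(g_i,1)$.

If this is $1$ and the mode is not strict, overlap the last position of $w_{i-1}$ with the first of $w_i$ and put $\mathsf{Wit}(J_i)$ there. Call the result $z$. Choose gap $0$ if $C_i(z)\models q$, and gap $1$ otherwise. If $J_i$ is satisfiable, this choice equals $g_i$. If not, gaps $0$ and $1$ are equivalent. Output the blocks and gaps found.

**Lemma 4.** *Every finished run outputs a query equivalent to $q$. A run finishes unless the mode is plain and $q$ has a lone conjunct. If $M$ bounds the sizes of the starting words and subroutine results, the work outside the subroutines in a finished run is polynomial in $M$, $|q|$ and the size of $D$ (and $d$).*

*Proof.* Correctness was shown above. The only loop that may be infinite is in Step 4 in plain mode. It ends after at most $h\le n$ attempts unless $h=1$ and $c_0$ is reducible, in which case $\beta_i$ is a lone conjunct.

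There are $O(n^2)$ passes through Steps 1–4, and $|U_i|\le M$. Each update of $v$, and each passage from $u_{i-1}$ to $u_i$, adds polynomially many letters. These are $\emptyset$ or come from $D$ or from subroutine results. So there are polynomially many tests, each of polynomial size. ∎

### A.3 Proof of Theorem 1

**Sufficiency and the upper bound.** Choose characterisations $(P_r,N_r)$ of size at most $S$ for the labels. Let $D=w_0\emptyset^{g_1}w_1\cdots\emptyset^{g_n}w_n$, where $w_i$ matches $\beta_i$ and uses letters from the $P_r$.

Run the procedure in the appropriate mode, starting round $i$ with $v^*_{i+1}$. Then $p=\beta_i$ from the outset, so no split arises and $\mathsf{Id}$ is needed only for labels $r$ of $q$. Let it test the members of $P_r\cup N_r$ and return $(r,P_r,N_r)$. Let $\mathsf{Red}$ answer correctly. Let $\mathsf{Wit}$ return a smallest suitable letter, or $\emptyset$ if there is none. By Lemma 4, the run finishes. Let $E$ consist of $D$ and all examples asked about, with their answers. Its size is as claimed.

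Suppose $q'$ is in the class considered and fits $E$. Then $D\models q'$. The steps of the procedure and the subroutine specifications depend on the target only through the answers received. So the same execution is a finished run for the normal form of $q'$. By Lemma 4, its output is equivalent to both $q$ and $q'$.

**Necessity of the condition on labels.** Let $E$ characterise $q$ in any of the four settings, and let $r=\beta_i[k]$. Suppose $r'\in\mathcal Q$ agrees with $r$ on $\emptyset$ and on all letters in $E$. Replacing this occurrence of $r$ by $r'$ gives a query $q'$ that fits $E$, so $q'\equiv q$.

Take $w$ matching $\beta_i$. For a letter $x$, put $W(x)=u^*_{i-1}\#w[k{:=}x]\#v^*_{i+1}$, omitting $u^*_{i-1}\#$ if $i=0$. By Lemma 2(b), or trivially if $i=0$, every embedding of $q$ into $W(x)$ puts $r$ on $x$.

If $x\models r'$, then $W(x)$ satisfies $q'$, hence $q$, and so $x\models r$. Thus $r'\models r$, and every embedding of $q'$ is one of $q$. If $x\models r$, then $W(x)$ satisfies $q$ and hence $q'$, by an embedding that must put $r'$ on $x$. So $r'\equiv r$. Therefore $\emptyset$ and the letters in $E$, classified by $r$, characterise $r$.

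**Necessity of safety in (i).** Let $E$ characterise $q$, and suppose $\beta_i\equiv s_1\land s_2$ is a lone conjunct with strict consequences $s_1,s_2$. Both are nontrivial. Let $K$ bound the lengths of the words in $E$. Obtain $q'$ by replacing $\beta_i$ with $K$ copies of $s_1\langle0\rangle s_2$, joined by gaps $0$.

Clearly $q\models q'$. In an embedding of $q'$ into a word of length at most $K$, some copy has both labels at one position, which yields an embedding of $q$. So $q'$ fits $E$.

Take letters $x_j\models s_j$ that do not satisfy $\beta_i$. The word $u^*_{i-1}\#(x_1x_2)^K\#v^*_{i+1}$ satisfies $q'$ but, by Lemma 2(b), not $q$. This is a contradiction.

**The lower bound in (iii).** The argument for labels bounds their characterisations by the size of $E$ plus a constant. Now let $J_i$ be satisfiable and $g_i\le1$. If no letter in $E$ satisfies $J_i$, the versions of $q$ with $g_i=0$ and with $g_i=1$ both fit $E$.

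Let $z$ consist of words matching $\beta_{i-1}$ and $\beta_i$ that overlap in one letter. Then $u^*_{i-2}\#z\#v^*_{i+1}$, or $z\#v_2^*$ if $i=1$, satisfies the first version. An embedding of the second version would be an embedding of $q$. It would thus put both blocks inside $z$, which is too short. So the versions are inequivalent, and some letter in $E$ satisfies $J_i$. ∎

### A.4 Proof of Theorem 5

Run the procedure with the initial example as $D$ and with empty starting words. Implement $\mathsf{Wit}$ by (L2). Implement $\mathsf{Red}$ by (L3), using the test of Step 2 as the oracle. Strict mode calls neither, and only plain mode calls $\mathsf{Red}$.

For $\mathsf{Id}$, run the learner from (L1) with the given test and letter. Return its output $c$, together with that letter and the examples it asked about. Any domain query fitting these examples is a legal target on which the learner behaves identically, and so is equivalent to $c$. Thus the specification is met.

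Every call of $\mathsf{Id}$ starts from a letter of the original word $D$, and its target is a conjunction of labels of $q$. So sizes do not compound from call to call, and one polynomial bounds the time of all subroutine calls. Lemma 4 completes the proof. ∎

## B Proofs for Section 5

### B.1 Windows and cuts

For a pattern or block $\alpha$, let $\hat\alpha$ be the word obtained by replacing each label $r$ with $\hat r$. The *body* of a nontrivial pattern is the block from its first to its last nontrivial label. We identify blocks whose corresponding labels are equivalent. If two bodies $\gamma,\delta$ are such that $\gamma$ occurs in $\hat\delta$ and $\delta$ occurs in $\hat\gamma$, then $\gamma=\delta$.

Let $b$ bound the lengths of the patterns considered, pad them all to length $b$ with $\top$, and put $\#=\emptyset^b$. *Window* $t$ of a word $w$ is $w[t..t+b-1]$. A thread holds iff its patterns are satisfied by windows in non-decreasing order. We then say that these windows *match* the patterns. No pattern of a thread holds in an all-$\emptyset$ window. We use two elementary operations.

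- *Pumping.* Suppose $\alpha\equiv\alpha^1\land\dots\land\alpha^k$ with nontrivial patterns $\alpha^j$. Replacing $\alpha$ in a thread by $K$ copies of $\alpha^1\le\dots\le\alpha^k$ does not change truth on words of length at most $K$, because some copy must be matched by a single window.
- *Trimming.* Given some windows of a word, replace all letters outside them by $\emptyset$, and shorten all runs of more than $b$ letters $\emptyset$ to length $b$. This preserves matches that use only the chosen windows and creates no new ones.

A *list* $(z_0,\dots,z_k)$ of words, called *segments*, with $|z_0|\ge b$, stands for the word $z_0\#z_1\#\cdots\#z_k$. The windows of a segment are those starting in it or in the separator before it. They depend on that segment only. A *cut* is the place after a segment. Inserting a segment at a cut only inserts windows, and so preserves the truth of queries.

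Fix a cut and a thread $\alpha_1\le\dots\le\alpha_m$. Its *left count* $l$ is the length of its longest prefix matched before the cut. Its *right count* $l'$ is the length of its longest suffix matched after the cut. The patterns $\alpha_{l+1},\dots,\alpha_{m-l'}$ are *open*. The following facts are immediate.

- The thread holds iff it has no open pattern.
- After inserting $w$ at the cut, it holds iff the windows of $w$ match its open patterns.
- The left count after a segment depends only on that segment and the left count before it. Right counts behave symmetrically.

A cut *awaits* $\gamma$ if some open pattern of a thread of $q$ has body $\gamma$ and inserting $\hat\gamma$ there makes $q$ true.

**Lemma 5.** *(a) If a cut awaits $\gamma$, then inserting $w$ there makes $q$ true iff $\gamma$ occurs in $w$. In particular, $q$ isolates $\gamma$.*

*(b) If $q$ isolates $\gamma$, then the middle cut of some two-segment list awaits $\gamma$.*

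*Proof.* (a) If $\gamma$ occurs in $w$, every match in the windows of $\hat\gamma$ transfers to that occurrence. Otherwise no window of $w$ satisfies the open pattern with body $\gamma$.

(b) Let $u,v$ witness isolation, and take the list $(u\#,v)$. Inserting $w$ in the middle makes $q$ true iff $\gamma$ occurs in $w$. Taking $w=\hat\gamma$ shows that the root pattern holds and that the body of every open pattern occurs in $\hat\gamma$.

Let $w^\circ$ list the words $\hat\alpha$ for the open patterns $\alpha$, thread by thread and in order, separated by $\emptyset^{|\gamma|}$. Inserting $w^\circ$ makes $q$ true. So $\gamma$ occurs in $w^\circ$, and hence in a single $\hat\alpha$. This $\alpha$ has body $\gamma$. ∎

### B.2 Short separating words

Let $D_0$ be the concatenation of the words $\hat\alpha$ for all unpadded patterns of $q$, taking the root first and then each thread in order. Then $D_0\models q$. Put $b=|D_0|$. If $D_0\models q'$, the patterns of $q'$ have nontrivial labels only in their first $b$ places. So this $b$ serves for both $q$ and $q'$. Let $n$ be the total number of patterns in the threads of $q$.

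**Lemma 6.** *Let $q$ be strongly safe, $D_0\models q'$ and $q'\not\equiv q$. Then $q$ and $q'$ differ on a word whose length is bounded by a fixed polynomial in $|q|$.*

*Proof.* If some word satisfies $q$ but not $q'$, trim it to the at most $n+1$ windows of a match of $q$. The result is as required.

So assume $q\models q'$, and take $D$ with $D\models q'$ and $D\not\models q$. If $D$ violates the root pattern of $q$, then $D[0..b-1]\,D_0$ is as required. Otherwise some thread $\theta$ of $q$ fails in $D$. We continue in four steps.

*Step 1: cutting $D$ into short segments.* Let $\kappa(t)$ be the length of the longest prefix of $\theta$ matched by windows $0,\dots,t-1$ of $D$. Call window $t$ *idle* if $\kappa(t+1)=\kappa(t)$, that is, if it does not satisfy pattern number $\kappa(t)+1$. At most $n$ windows are not idle.

Call $t\ge b$ *quiet* if windows $t-b,\dots,t+b$ are all idle. At most $b+(2b+1)n$ numbers are not quiet. Let $t_0=0$, and let $t_1<\dots<t_{k+1}$ be the quiet numbers up to the first one that is at least $|D|$. For $0\le j\le k$, define the *old* segment
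$$z_j=D[t_j..t_{j+1}+b-2].$$
Its length is at most $L=2b+(2b+1)n$.

The windows of $z_j$ include windows $t_j,\dots,t_{j+1}-1$ of $D$. So the list $(z_0,\dots,z_k)$ satisfies $q'$ and the root pattern of $q$. The other windows of $z_j$ are copies of idle windows around $t_j$ and $t_{j+1}$ with some letters replaced by $\emptyset$, and they do not advance $\theta$. By induction, the left count of $\theta$ after $z_j$ is $\kappa(t_{j+1})$. Thus $\theta$ fails in the list.

*Step 2: saturation.* Consider all lists obtained by inserting finitely many segments of length at most $b$ so that $q$ stays false. Sum the left counts of the threads of $q$ at the cuts directly before $z_1,\dots,z_k$. This sum is at most $kn$, so some such list $Z$ maximises it. Insertions never decrease counts. Hence:

> $(*)$ If a segment of length at most $b$, inserted in $Z$ directly before $z_j$, raises a left count of $q$ there, then it makes $q$ true.

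Fix $j\ge1$ and a thread of $q$ that fails in $Z$. Let $\gamma$ be the body of its first open pattern at the cut before $z_j$. Inserting $\hat\gamma$ raises its left count, so by $(*)$ the cut awaits $\gamma$. By Lemma 5(a) and strong safety, $\gamma$ is a single nontrivial meet-irreducible label $r_j$.

*Step 3: compression.* Call a segment of $Z$ *active* if it is $z_0$ or if some left or right count of $q$ differs at its two sides. Counts are monotone along the list, so at most $2n+1$ segments are active. Let $Y$ be the list of active segments.

Each cut of $Y$ replaces a possibly empty *stretch* of inactive segments. For the threads of $q$, it has the same counts as all cuts of $Z$ in or adjacent to that stretch. *Mark* the cut if its stretch contains an old segment $z_j$, and put $r=r_j$ for one such $j$. A marked cut has three properties.

1. Inserting $w$ there makes $q$ true iff some letter of $w$ satisfies $r$. This follows from Lemma 5(a) and the equality of counts.
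2. No letter in its stretch satisfies $r$. Otherwise reinserting one segment would make $q$ true, and further insertions would give $Z\models q$.
3. A one-letter segment not satisfying $r$ changes no left count of $q$ there. This follows from $(*)$, Lemma 5(a) and the equality of counts.

Let $s$ be the conjunction of those labels of $q'$ that are strict consequences of $r$. As $r$ is nontrivial and meet-irreducible, the letter $y=\hat s$ does not satisfy $r$. Let $Y'$ result from inserting the respective $y$ at every marked cut.

By property 3, applied from left to right, the final left counts of $q$ in $Y'$ are those in $Z$. So $Y'\not\models q$. The length of $Y'$ is at most $(2n+1)(L+2b+1)$.

*Step 4: $Y'$ satisfies $q'$.* The root pattern of $q'$ holds in $z_0$. Suppose a thread $\theta'$ of $q'$ fails in $Y'$.

Fix a marked cut, with its $r$ and $y$. Replacing this $y$ in $Y'$ by $\hat r$ makes $q$ true by property 1, and hence makes $\theta'$ true. Consider the patterns of $\theta'$ that are open at this place when $y$ is removed. They are matched by the windows of the one-letter segment $\hat r$, but not by those of $y$.

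Each of these patterns therefore has exactly one nontrivial label, and this label is a consequence of $r$. Since $y$ satisfies the strict consequences among them, some label is equivalent to $r$. Take the first open pattern with such a label. The earlier open patterns are matched by the windows of $y$, and this one is not. So, directly after $y$, the next pattern of $\theta'$ needs a letter satisfying $r$.

By property 2, reinserting the old segments of the stretch directly after $y$ does not change the left count of $\theta'$. Do this at all marked cuts, from left to right. Then $\theta'$ still fails. But the resulting list contains $z_0,\dots,z_k$ in order, so it satisfies $q'$ by Step 1. This is a contradiction. ∎

### B.3 Proof of Theorem 2

**Sufficiency in (i), and (ii).** For a letter $x$, let $c_x$ be the conjunction of the labels of $q$ that hold in $x$. Let $\Theta_x$ consist of $\bot$ and the other labels of $q$. There are at most $2^{|q|}$ such pairs. No member of $\mathcal S(\Theta_x)$ satisfies a query in $\Theta_x$, so all members are letters.

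Let $\Sigma$ consist of all $\hat c_x$ and all members of the sets $\mathcal S(\Theta_x)$. Let $E$ consist of $D_0$ and all words over $\Sigma$ within the length bound of Lemma 6, classified by $q$. This set has the size claimed in (ii).

Suppose $q'\not\equiv q$ fits $E$, and take a word $w$ given by Lemma 6.

- If $w$ satisfies $q$ but not $q'$, replace each letter $x$ by $\hat c_x$. Then $q$ stays true and $q'$ stays false.
- If $w$ satisfies $q'$ but not $q$, consider a letter $x$ of $w$. The conjunction of the labels of $q'$ that hold in $x$ entails no member of $\Theta_x$, so it holds in some member of $\mathcal S(\Theta_x)$. Replace each $x$ by such a member. Then $q'$ stays true and $q$ stays false.

In both cases, an example in $E$ separates $q'$ from $q$, a contradiction.

**Necessity in (i).** Suppose $q$ isolates a block $\gamma$ that is not a single meet-irreducible label. By Lemma 5(b), some cut awaits $\gamma$.

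Every pattern $\alpha$ with body $\gamma$ is equivalent to a conjunction $\alpha'\land\alpha''$ of nontrivial patterns such that $\gamma$ occurs in neither $\hat\alpha'$ nor $\hat\alpha''$. If $|\gamma|\ge2$, obtain them by replacing the first, respectively the last, nontrivial label with $\top$. If $|\gamma|=1$, use meet-reducibility.

Let $E$ be any finite example set that $q$ fits. Pump every open pattern with body $\gamma$ using this decomposition, with $K$ bounding the lengths in $E$. The resulting query $q'$ fits $E$.

Build $w^\circ$ as in Lemma 5(b), but from the open patterns after pumping. Inserting it at the cut makes $q'$ true. However, $\gamma$ does not occur in $w^\circ$. For the new patterns, this holds by construction. Every other open pattern $\alpha$ has a body that occurs in $\hat\gamma$ and differs from $\gamma$, so $\gamma$ does not occur in $\hat\alpha$. By Lemma 5(a), $q$ stays false. Thus $q'\not\equiv q$, and $E$ is not a unique characterisation.

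**(iii)** By Lemma 5(b), every isolated block is the body of a pattern in a thread. This gives the first claim. For the converse, take a characterisation $E$ of $q$ from (i). Write every thread pattern as a conjunction of simple patterns and pump it, with $K$ bounding the lengths in $E$. The result fits $E$ and so is equivalent to $q$.

**(iv)** By Lemma 5, it suffices to decide which bodies of patterns of $q$ are awaited at the middle cut of some list $(u,v)$, and to test the primitive ones for meet-reducibility.

Given such a list, trim $u$ and $v$ to window $0$ and the windows witnessing the left and right counts. Then replace each letter $x$ by $\hat c_x$. The counts and the truth of the root pattern are unchanged. So it suffices to search through words of polynomial length over the letters $\hat c$, where $c$ is a satisfiable conjunction of labels. Satisfiability is non-containment in $\bot$, and $\hat c\models r$ iff $c\models r$. The search therefore needs only containment tests. ∎

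### B.4 Proof of Theorem 3

Read a string over the atoms $A,B,C$ both as a thread with atomic patterns and as a word with one atom per letter. Put
$$X=ABAC,\qquad Y=BABC,\qquad Z=ABABC.$$
Let $q_n$ be the conjunction of the threads $(ABC\,Z)^nABC$ and $(BAC\,Z)^nBAC$. Atoms are meet-irreducible, so $q_n$ is strongly safe by Lemma 5(b). For $\xi\in\{X,Y\}^{n+1}$, let $\theta_\xi$ be the thread $\xi_0\xi_1\cdots\xi_n$.

First, $q_n\not\models\theta_\xi$. Let $\bar\xi_i$ be the member of $\{X,Y\}$ other than $\xi_i$. Both $X$ and $Y$ contain $ABC$ and $BAC$ as subsequences, so the word $\bar\xi_0Z\bar\xi_1Z\cdots Z\bar\xi_n$ satisfies $q_n$. In the leftmost match of $\theta_\xi$, each $\xi_i$ with $i<n$ ends at the last letter of the $Z$ following $\bar\xi_i$. Then $\xi_n$ cannot be matched in $\bar\xi_n$. To exclude $q_n\land\theta_\xi$, a characterisation must therefore contain a positive example that refutes $\theta_\xi$.

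Second, a word $w\models q_n$ refutes at most one $\theta_\xi$. Suppose $\xi$ and $\xi'$ differ at $i$. The word $w$ satisfies both $Z^iABC\,Z^{n-i}$ and $Z^iBAC\,Z^{n-i}$. Let the leftmost match of $Z^i$ end at $t$, with $t=0$ if $i=0$. If the first $A$ from $t$ onwards is no later than the first $B$, then $w\models Z^iXZ^{n-i}$. Otherwise $w\models Z^iYZ^{n-i}$. Since $X$ and $Y$ are subsequences of $Z$, the word $w$ satisfies $\theta_\xi$ or $\theta_{\xi'}$.

Hence at least $2^{n+1}$ positive examples are needed. ∎
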